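# Polynomial functional regression from discretely observed curves: sampling thresholds and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization theory of polynomial functional regression assumes that entire curves are available. We study the model of degree $p$ when each of $N$ curves is measured, with noise, at only $m$ random points. Consistent learning is possible if and only if $m\ge 2p$. For Gaussian curves the threshold is $\max\{2,p\}$. From the threshold on, and under a link condition on the design, we determine the minimax prediction risk up to constant factors for all $N$ and $m$. For Sobolev coefficients the risk has up to $p$ phase transitions between sparse and dense sampling, and for $p\ge2$ a bounded number of points per curve is a polynomially suboptimal use of a measurement budget. The rates are attained by multiparameter regularization, and adaptively by aggregation.

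## 1. Introduction

Growth curves, biomarker trajectories and vessel diameter profiles are naturally modelled as random functions, and functional data analysis supplies the tools for relating them to an outcome [15]. The functions themselves are never recorded: each subject contributes finitely many noisy values. How many values are needed, and what is lost by having few, is a basic question of the subject [4, 18].

We consider this question for polynomial functional regression (PFR). The model goes back to Yao and Müller [17], who handle sparse data under Gaussian assumptions. Its one-parameter regularization was analyzed in [11]. Gizewski et al. [9] introduced one regularization parameter per degree and aggregated the resulting models. The theory in [9, 11] requires complete curves, and in the medical application of [9] these are replaced by interpolating splines.

For degree one, the effect of discrete sampling was recently determined by Yan and Yao [16]. With covariance eigenvalues of order $j^{-\alpha}$ and a slope of smoothness $r$, their rate for a scalar response is
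$$N^{-\frac{2r+\alpha}{2r+\alpha+1}}+(Nm)^{-\frac{2r+\alpha}{2r+2\alpha+1}} .$$
There is one phase transition, and before it only the total number $Nm$ of measurements matters. To our knowledge, neither the rate nor the necessary number of points was known for any degree $p\ge2$.

Two of our ingredients come from machine learning. Products of independent noisy copies of an input were used in [6] to obtain unbiased gradients for polynomial kernels, with a bound of order $N^{-1/2}$. That paper also shows that one copy is insufficient. Related results on linear regression with few observed attributes are in [10, 3]. We also use averaged stochastic approximation [14, 1, 7].

Our results are the following.

- **The threshold.** Learning a model of degree $p$ requires exactly $2p$ points per curve, or $\max\{2,p\}$ if the curves are Gaussian. With fewer points no predictor is consistent (Theorem 2).
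- **The rate.** From the threshold on, we find the minimax risk up to constants, for general spectra and smoothness weights (Theorem 1). For Sobolev coefficients, apart from finitely many values of $r$, it is
$$N^{-\frac{2r+p\alpha}{2r+p\alpha+p}}+\sum_{q=1}^p\,(Nm^q)^{-\frac{2r+q\alpha}{2r+2q\alpha+q}}. \tag{1}$$
Each of these $p+1$ terms can dominate in turn as $m$ grows.
- **Aggregation.** We prove an oracle inequality for discretely observed curves. It gives the minimax rate without knowledge of $\alpha$ or $r$ (Theorem 3 and Corollary 2).

Section 2 contains the assumptions and auxiliary estimates, and Section 3 the algorithm. Section 4 proves the rate and the threshold. Section 5 treats aggregation, and Section 6 works out an example.

## 2. Setting

### 2.1. Observation model and assumptions

Let $\mathbb I=[0,1]$, $e_1=1$ and $e_j(t)=\sqrt2\cos(\pi(j-1)t)$ for $j\ge2$. Write $x_j=\langle x,e_j\rangle$. Let $\mathbb L^2$ be the Hilbert space of sequences $u=(u_0,\dots,u_p)$, where $u_0\in\mathbb R$ and $u_l\in L^2(\mathbb I^l)$ is symmetric. Put
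$$f_u(x)=\sum_{l=0}^p\langle u_l,x^{\otimes l}\rangle .$$
As in [9], $\mathbb Au=f_u(X)$, where $X$ is a jointly measurable process with paths in $L^2(\mathbb I)$.

A multi-index is a tuple $\mathbf j=(j_1,\dots,j_l)\in\mathbb N^l$ with $0\le l\le p$. We write $e_{\mathbf j}=e_{j_1}\otimes\dots\otimes e_{j_l}$, $u_{\mathbf j}=\langle u_l,e_{\mathbf j}\rangle$ and $x_{\mathbf j}=\prod_i x_{j_i}$. The relation $\mathbf k\subset\mathbf j$ means that $\mathbf k$ is obtained from $\mathbf j$ by deleting some entries, possibly none. A finite set $J$ of multi-indices is *admissible* if it is closed under permutations and deletions. The elements of $\mathbb L^2$ supported on $J$ form a subspace $V_J$.

Fix numbers $\mu_j\in(0,1]$ with $\sum_j\mu_j\le\kappa$, and put $\mu_{\mathbf j}=\prod_i\mu_{j_i}$. Fix also permutation-invariant weights with $w_\emptyset=1$ and $w_{\mathbf k}\le w_{\mathbf j}$ for $\mathbf k\subset\mathbf j$. For any weights $a$, let $\|u\|_a^2=\sum a_{\mathbf j}u_{\mathbf j}^2$.

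Finally, define $U:\mathbb L^2\to\mathbb L^2$ by
$$f_{Uu}(x)=\mathbb Ef_u(x+X),\qquad\text{that is,}\qquad (Uu)_l=\tfrac1{l!}\,\mathbb E D^lf_u(X).$$
For Gaussian $X$ these are the coefficients of the Hermite expansion of $f_u$. The operator $U$ depends on the unknown law of $X$ and is used only in the analysis.

**Assumption 1.** For all $g\in L^2(\mathbb I)$ and $u\in\mathbb L^2$,
$$\|\langle X,g\rangle\|_{L^{8p}}\le L\|g\|_\mu,\qquad L^{-1}\|Uu\|_\mu\le\|\mathbb Au\|_{L^2}\le\|\mathbb Au\|_{L^8}\le L\|Uu\|_\mu .$$

This is a polynomial version of the link conditions of inverse problems [13, 5], combined with moment bounds. The $e_j$ need not be eigenfunctions of the covariance. Examples are given in Lemma 1.

**Assumption 2.** $Y=\mathbb Au^++\varepsilon$, where $\|u^+\|_w\le1$, the variable $\varepsilon$ is orthogonal to the range of $\mathbb A$, and $\|\mathbb E(\varepsilon^2|X)\|_{L^2}\le1$.

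Thus $f_{u^+}$ is the best predictor of degree $p$, and the regression function itself need not be a polynomial. All lower bounds below use independent standard normal noise $\varepsilon$.

**Assumption 3.** The pairs $(X_i,Y_i)$, $i\le N$, are independent copies of $(X,Y)$. We observe $Y_i$ and
$$t_{ik},\qquad Z_{ik}=X_i(t_{ik})+\eta_{ik},\qquad k=1,\dots,m .$$
The $t_{ik}$ are uniform on $\mathbb I$. The $\eta_{ik}$ are identically distributed and centred, with variance at most one. All these variables are independent of each other and of the pairs.

Let $\mathcal P$ be the class of models satisfying Assumptions 1–3, and let $\mathcal G\subset\mathcal P$ consist of those with Gaussian $X$. For a measurable functional $f$, put
$$\mathcal R(f)=\|f(X)-f_{u^+}(X)\|_{L^2}^2 .$$
Then $\mathcal R(u):=\mathcal R(f_u)$ is the excess risk of [9]. For a class $\mathcal Q$, set $\mathfrak M(\mathcal Q)=\inf_{\hat f}\sup_{\mathcal Q}\mathbb E\mathcal R(\hat f)$. The infimum is over all estimators, polynomial or not.

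The answer will be expressed through
$$\nu_{\mathbf j}=\prod_{i}\Big(1+\frac1{m\mu_{j_i}}\Big),\qquad J(\tau)=\{\mathbf j:\mu_{\mathbf j}>\tau w_{\mathbf j}\},\qquad \mathcal D(\tau)=\sum_{\mathbf j\in J(\tau)}\nu_{\mathbf j},$$
$$\rho=\inf\{\tau>0:\mathcal D(\tau)\le N\tau\}. \tag{2}$$
The sets $J(\tau)$ are admissible, $\mathcal D$ is nonincreasing, and $1/N\le\rho\le1$. Unless stated otherwise, the constants $c,C,C_0,C_1$ depend only on $p,\kappa,L$.

### 2.2. Designs and auxiliary estimates

Let $H$ be the Hilbert space of functions with $\sum_jx_j^2/\mu_j<\infty$. Its embedding into $L^2(\mathbb I)$ is Hilbert–Schmidt.

**Lemma 1.** Let $\psi_1,\dots,\psi_d,h_1,h_2,\dots$ be a Riesz basis of $H$, with $d\ge0$. Let $z\in\mathbb R^d$ be a random vector with all moments finite, such that no nonzero polynomial of degree at most $p$ vanishes at $z$ almost surely. Let $\xi_n$ be independent standard normal variables, independent of $z$. Then
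$$X=\sum_{k\le d}z_k\psi_k+\sum_n\xi_nh_n \tag{3}$$
satisfies Assumption 1, with $L$ depending only on $p$, the Riesz bounds and the law of $z$.

*Proof.* The norm $\|g\|_\mu$ of a tensor $g$ is its Hilbert–Schmidt norm as a multilinear form on $H$. It is therefore equivalent to the $\ell^2$ norm of its values on the Riesz basis. This gives the first inequality. It also shows that $\|Uu\|^2_\mu$ is equivalent to the sum of the squared expectations of all partial derivatives of $\mathbb Au$ in $(z,\xi)$.

Expand $\mathbb Au=\sum_\beta P_\beta(z)\mathrm{He}_\beta(\xi)$ in Hermite polynomials. Then
$$\|Uu\|_\mu^2\asymp\sum_\beta\sum_{\gamma}\big(\mathbb E\partial^\gamma P_\beta(z)\big)^2\asymp\sum_\beta\mathbb EP_\beta(z)^2\asymp\|\mathbb Au\|^2_{L^2}.$$
The middle step compares two norms on the finite-dimensional space of polynomials in $z$ of degree at most $p$.

A Gaussian polynomial of degree at most $p$ satisfies $\|\cdot\|_{L^8}\le7^{p/2}\|\cdot\|_{L^2}$ [12, Chapter 5]. Conditioning on $z$ and using Minkowski's inequality, we get $\|\mathbb Au\|_{L^8}^2\lesssim\sum_\beta\|P_\beta(z)\|_{L^8}^2\lesssim\|\mathbb Au\|_{L^2}^2$. ∎

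In particular, Assumption 1 holds for every centred Gaussian process with $\mathbb E\langle X,g\rangle^2\asymp\|g\|_\mu^2$.

In general, the first inequality of Assumption 1 and the inequalities of Hölder and Minkowski give
$$|\mathbb EX_{\mathbf j}|\le C\sqrt{\mu_{\mathbf j}},\qquad \mathbb E\|X\|^{8p}\le C,\qquad \mathbb E|X(t)|^{8p}\le C\ \text{ for a.e. }t. \tag{4}$$
For the last bound, apply Fatou's lemma to a subsequence of the partial sums of the cosine series.

**Lemma 2.** The operators $U$ and $U^{-1}$ have norm at most $C$ with respect to $\|\cdot\|_w$, and they preserve $V_J$ for admissible $J$. If $T$ is the compression of $\mathbb A^*\mathbb A$ to $V_J$, then
$$\langle g,T^{-1}g\rangle\le C\sum_{\mathbf j\in J}\sum_{\mathbf k\subset\mathbf j}\frac{g_{\mathbf k}^2}{\mu_{\mathbf k}},\qquad g\in V_J. \tag{5}$$

*Proof.* For $\mathbf k\in\mathbb N^k$ we have
$$(Uu)_{\mathbf k}=\sum_{l\ge k}\binom lk\sum_{\mathbf i\in\mathbb N^{l-k}}u_{(\mathbf k,\mathbf i)}\,\mathbb EX_{\mathbf i}.$$
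Hence $U$ preserves $V_J$. It is bounded by the Cauchy–Schwarz inequality, (4) and the monotonicity of $w$. Since $I-U$ lowers the degree, $U^{-1}=\sum_{n=0}^p(I-U)^n$ has the same two properties.

Let $b_{\mathbf j}$ be the symmetrization of $e_{\mathbf j}$. By (4), $Ub_{\mathbf j}$ is a combination of the $b_{\mathbf k}$, $\mathbf k\subset\mathbf j$, with coefficients bounded by $C\sqrt{\mu_{\mathbf j}/\mu_{\mathbf k}}$. By the finite series above, so is $U^{-1}b_{\mathbf j}$. For $h\in V_J$,
$$\langle g,h\rangle^2=\Big(\sum_{\mathbf j\in J}(Uh)_{\mathbf j}\langle g,U^{-1}b_{\mathbf j}\rangle\Big)^2\le C\|Uh\|_\mu^2\sum_{\mathbf j\in J}\sum_{\mathbf k\subset\mathbf j}\frac{g_{\mathbf k}^2}{\mu_{\mathbf k}} .$$
Assumption 1 gives $\|Uh\|_\mu^2\le L^2\langle h,Th\rangle$. So $T$ is invertible, and $h=T^{-1}g$ yields (5). ∎

A *group* is a set of $m_0=\max\{1,\lfloor m/(2p)\rfloor\}\ge m/(4p)$ measurements on one curve. It provides the estimates
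$$\hat x_j=\frac1{m_0}\sum_{k\in\text{group}}Z_ke_j(t_k),$$
which are conditionally unbiased for the coefficients of that curve. Estimates from disjoint groups are conditionally independent given the curves.

From $p$ disjoint groups on one curve we form, for $h\in\mathbb L^2$ with finitely many nonzero coefficients,
$$\hat{\mathbb A}h=\sum_{l=0}^p\binom pl^{-1}\sum_{S\subset\{1,\dots,p\},\,|S|=l}\Big\langle h_l,\bigotimes_{i\in S}\hat x^i\Big\rangle .$$
This is the classical polar form of $f_h$, and $\mathbb E(\hat{\mathbb A}h|X)=\mathbb Ah$. For a random variable $W$, let $[W]$ be the $L^2$ norm of the conditional expectation of $W^2$ given the curves. If $W$ and $W'$ are conditionally independent, then
$$\mathbb E(WW')^2\le[W]\,[W'] . \tag{6}$$

**Lemma 3.** Let $\hat x^1,\dots,\hat x^l$, $l\le p$, come from disjoint groups, on the same or on different curves. For $\mathbf j\in\mathbb N^l$, and for $g\in L^2(\mathbb I^l)$ and $h\in\mathbb L^2$ with finitely many nonzero coefficients,

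(a) $\big[\prod_i\hat x^i_{j_i}\big]\le C\mu_{\mathbf j}\nu_{\mathbf j}$;

(b) $[\langle g,\hat x^1\otimes\dots\otimes\hat x^l\rangle]\le C\|g\|^2$;

(c) $[\hat{\mathbb A}h]\le C\|Uh\|_{\mu\nu}^2$.

*Proof.* Let $M_X$ be multiplication by $1+X(t)^2$. As quadratic forms, the conditional second moment of $\hat x$ is at most $M_X$, and its conditional covariance is at most $M_X/m_0$.

Thus $\mathbb E(\hat x_j^2|X)\le X_j^2+2(1+\|X\|^2)/m_0$. The $L^{2p}$ norm of this expression is at most $C(\mu_j+1/m)$, and Hölder's inequality gives (a).

Tensor products preserve the order of positive forms. The conditional second moment in (b) is therefore at most $\int g(t)^2\prod_i(1+X^{(i)}(t_i)^2)\,dt$, where $X^{(i)}$ is the curve of the $i$th group. Now use Minkowski's inequality and (4).

For (c), write $\hat x^i=X+\zeta^i$. Collecting terms gives
$$\hat{\mathbb A}h=\sum_{S}\frac{(p-|S|)!}{p!}\Big\langle D^{|S|}f_h(X),\bigotimes_{i\in S}\zeta^i\Big\rangle ,$$
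and the summands are conditionally orthogonal. Hence
$$\mathbb E\big((\hat{\mathbb A}h)^2|X\big)\le C\sum_{q=0}^pm^{-q}\int_{\mathbb I^q}\big(D^qf_h(X)(t)\big)^2\prod_{i\le q}(1+X(t_i)^2)\,dt .$$
Since $U$ commutes with differentiation, Assumption 1 gives
$$\|D^qf_h(X)(t)\|_{L^8}^2\le C\sum_{l\ge q}\|(Uh)_l(t,\cdot)\|_\mu^2 .$$
The product has bounded $L^4$ norm by (4). After integration in $t$, each $(Uh)_{\mathbf j}^2$ carries weights $m^{-q}\prod_{i>q}\mu_{j_i}\le\mu_{\mathbf j}\nu_{\mathbf j}$. This proves (c). ∎

## 3. Multiparameter regularization from point values

We first estimate the residual of the normal equation $\mathbb A^*\mathbb Au=\mathbb A^*Y$.

**Lemma 4.** Suppose that $m\ge2p$, or that $X$ is Gaussian and $m\ge\max\{2,p\}$. Let $J$ be admissible. From at most $2p$ subjects one can compute a random affine map $G:V_J\to V_J$ such that, for $\mathbf j\in J$,
$$\mathbb EG_{\mathbf j}(u)=(\mathbb A^*\mathbb Au-\mathbb A^*Y)_{\mathbf j},\qquad \mathbb EG_{\mathbf j}(u)^2\le C\mu_{\mathbf j}\nu_{\mathbf j}(1+\|u\|^2). \tag{7}$$

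*Proof.* If $m\ge2p$, one curve contains $2p$ disjoint groups. They give two conditionally independent copies $\hat{\mathbb A}$ and $\hat{\mathbb A}'$. Put
$$G_{\mathbf j}(u)=(\hat{\mathbb A}b_{\mathbf j})(\hat{\mathbb A}'u-Y).$$
Since $[Y]\le C$, the claim follows from (6) and Lemma 3(a),(b).

In the Gaussian case, estimate $(\mathbb A^*Y)_{\mathbf j}$ by $Y\hat{\mathbb A}b_{\mathbf j}$, which needs $p$ groups. For $\mathbf j\in\mathbb N^k$,
$$(\mathbb A^*\mathbb Au)_{\mathbf j}=\sum_l\langle\mathbb EX^{\otimes(k+l)},e_{\mathbf j}\otimes u_l\rangle .$$
By Isserlis' formula, $\mathbb EX^{\otimes(k+l)}$ is a fixed linear combination of permuted tensor products of at most $2p$ factors $\mathbb EX$ and $\mathbb E(X\otimes X)$. Replace these factors by $\hat x$ and $\hat x\otimes\hat x'$, using a different curve for each factor. This is unbiased and needs two groups per curve. Every resulting term is a product of two conditionally independent variables of the types (a) and (b) in Lemma 3, so (6) applies. Finally, symmetrize in $\mathbf j$. ∎

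Let $G^1,\dots,G^n$ be independent copies of $G$, where $n=\lfloor N/(2p)\rfloor$ is always available. We give each coefficient its own regularization parameter $\lambda_{\mathbf j}=\tau w_{\mathbf j}$, work on $J=J(\tau)$, and set
$$u^0=0,\qquad u^i_{\mathbf j}=u^{i-1}_{\mathbf j}-\frac{G^i_{\mathbf j}(u^{i-1})}{n\lambda_{\mathbf j}},\qquad \hat u_\tau=\frac1n\sum_{i=1}^nu^i . \tag{8}$$

**Proposition 1.** There is $C_0$ such that, under the conditions of Lemma 4, the inequality $n\tau\ge C_0(1+\mathcal D(\tau))$ implies
$$\mathbb E\mathcal R(\hat u_\tau)\le C\tau,\qquad\mathbb E\|\hat u_\tau\|_w^2\le C .$$

*Proof.* If $J$ is empty, then $\tau\ge1$ and $\hat u_\tau=0$, and the claim is clear. Otherwise let $u^\circ$ minimize $\mathcal R$ on $V_J$. For $u\in V_J$,
$$\mathcal R(u)=\mathcal R(u^\circ)+\|T^{1/2}(u-u^\circ)\|^2,\qquad \mathbb EG(u)=T(u-u^\circ).$$
Put $u^*=U^{-1}P_JUu^+\in V_J$, where $P_J$ is the projection onto $V_J$. By Lemma 2 and the definition of $J$,
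$$\|u^*\|_w\le C,\qquad\mathcal R(u^*)\le L^2\|(I-P_J)Uu^+\|_\mu^2\le C\tau .$$

Let $\Lambda=\operatorname{diag}(\lambda_{\mathbf j})$ and pass to the variables $\theta=\Lambda^{1/2}u$. Put $B=\Lambda^{-1/2}T\Lambda^{-1/2}$ and $M=I-B/n$. Then
$$\mathcal R(u^\circ)\le C\tau,\qquad a:=\|\theta^*\|+\|B^{1/2}(\theta^\circ-\theta^*)\|\le C\sqrt\tau .$$
Since $\|B\|\le C/\tau$, we have $0\preceq M\preceq I$ for large $C_0$. Solving (8) gives
$$\theta^i=(I-M^i)\theta^\circ-\frac1n\sum_{k\le i}M^{i-k}\Delta_k, \tag{9}$$
with the martingale differences $\Delta_k=\Lambda^{-1/2}\big(G^k(u^{k-1})-T(u^{k-1}-u^\circ)\big)$.

The number $v=n^{-1}\sum_{i=1}^n\mathbb E\|u^i\|_w^2$ is finite by (7). Using (5), (7) and $\nu_{\mathbf k}\le\nu_{\mathbf j}$ for $\mathbf k\subset\mathbf j$, we obtain
$$S:=\frac1{n^2}\sum_k\mathbb E\|B^{-1/2}\Delta_k\|^2\le\frac{C\mathcal D(\tau)}n(1+v).$$
For $i\le n$ and $0\le x\le n$ we have $0\le1-(1-x/n)^i\le\min\{1,\sqrt x\}$. Hence $\|(I-M^i)\theta^\circ\|\le a$. Moreover, $\sum_{i\ge0}M^{2i}\preceq\sum_{i\ge0}M^i=nB^{-1}$. Taking second moments in (9) and averaging over $i$ therefore gives
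$$\tau v\le a^2+S\le C\tau+\frac{C\tau}{C_0}(1+v).$$
For large $C_0$ this implies $v\le C$ and $S\le C\tau$. The bound on $\|\hat u_\tau\|_w$ follows by convexity.

Finally, let $\bar M=n^{-1}\sum_{i=1}^nM^i$, so that $\bar M\preceq I$ and $\bar M\preceq B^{-1}$. Averaging (9) gives
$$\mathbb E\|T^{1/2}(\hat u_\tau-u^\circ)\|^2\le\|B^{1/2}\bar M\theta^\circ\|^2+S\le a^2+S\le C\tau .\qquad∎$$

## 4. Minimax rates and the sampling threshold

### 4.1. The minimax rate

**Theorem 1.** Let $L\ge L_0(p)$, and let $\rho$ be given by (2). For every $N\ge1$,
$$c\rho\le\mathfrak M(\mathcal P)\le C\rho\quad\text{if }m\ge2p,\qquad\qquad c\rho\le\mathfrak M(\mathcal G)\le C\rho\quad\text{if }m\ge\max\{2,p\}.$$

For the lower bound we use $X=\sum_j\sqrt{\mu_j}\,\xi_je_j$, with independent standard normal $\xi_j$, $\varepsilon$ and $\eta_k$. By Lemma 1 this design is allowed when $L\ge L_0(p)$. Let $\mathrm{He}_{\mathbf j}(\xi)$ be the product of monic Hermite polynomials with leading term $\xi_{\mathbf j}$. Consider finite sums
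$$f_\vartheta=\sum_{\mathbf j}\vartheta_{\mathbf j}\mathrm{He}_{\mathbf j}(\xi)$$
over multi-indices with nondecreasing entries.

The response itself carries information about the hidden curve, and it does so nonlinearly. The next lemma controls this effect uniformly over the parameter set.

**Lemma 5.** If $f_\vartheta=\mathbb Au$ with $\|u\|\le1$, then the Fisher information of one subject about $\vartheta_{\mathbf j}$ is at most $C/\nu_{\mathbf j}$.

*Proof.* Condition on the points $t_k$. The density of $(Y,Z)$ at $(y,z)$ is $\mathbb E_\xi\ell$, where
$$\log\ell=\text{const}-\tfrac12\epsilon^2-\tfrac12\sum_k(z_k-X(t_k))^2,\qquad\epsilon=y-f_\vartheta .$$
Its derivative in $\vartheta_{\mathbf j}$ is $\mathbb E_\xi(\mathrm{He}_{\mathbf j}\,\epsilon\ell)$.

Let $\mathbf j''$ consist of the entries of $\mathbf j$ with $m\mu_j<1$, and $\mathbf j'$ of the others. Then $\mathrm{He}_{\mathbf j}=\mathrm{He}_{\mathbf j'}\mathrm{He}_{\mathbf j''}$, and the two factors depend on disjoint variables. Gaussian integration by parts, with derivatives taken in $\xi$, gives
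$$\mathbb E_\xi(\mathrm{He}_{\mathbf j}\,\epsilon\ell)=\mathbb E_\xi(\mathrm{He}_{\mathbf j'}W\ell),\qquad W=\ell^{-1}\partial_{\mathbf j''}(\epsilon\ell).$$
The score is thus the conditional expectation of $\mathrm{He}_{\mathbf j'}W$ given the observations. By the inequalities of Jensen and Hölder, the information is at most $C\|W\|_{L^4}^2$.

The variable $W$ is a sum of at most $C$ products $\partial_{\mathbf k_0}\epsilon\prod_{i\ge1}\partial_{\mathbf k_i}\log\ell$. Here the $\mathbf k_i$ partition $\mathbf j''$, and only $\mathbf k_0$ may be empty. Under the joint law of all variables:

- $\epsilon$ is standard normal, and $|\partial_{\mathbf k}\epsilon|\le C\sqrt{\mu_{\mathbf k}}(1+\|X\|)^p$ for $\mathbf k\ne\emptyset$.
- The first derivatives of the last term of $\log\ell$ are $\sqrt{\mu_j}\sum_k\eta_ke_j(t_k)$. They are centred normal with variance at most $2m\mu_j$.
- The second derivatives of that term are bounded by $2m\sqrt{\mu_j\mu_{j'}}$, and its higher derivatives vanish.

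So a factor with index $\mathbf k$ has $L^s$ norm at most $C_s\prod_{j\in\mathbf k}\sqrt{m\mu_j}$, for every $s<\infty$. Hölder's inequality gives $\|W\|_{L^4}^2\le C\prod_i\min\{1,m\mu_{j_i}\}\le C/\nu_{\mathbf j}$. ∎

We also need the van Trees inequality [8]. Suppose that a scalar parameter of a regular model has prior density $\delta^{-1}\cos^2(\pi\vartheta/(2\delta))$ on $[-\delta,\delta]$, and that the Fisher information is at most $I$ there. Then every estimator has Bayes squared error at least $(I+\pi^2/\delta^2)^{-1}$.

*Proof of Theorem 1.* For $\tau\ge2\rho$ we have $1+\mathcal D(\tau)\le3N\rho$. Proposition 1, with $\tau$ a large constant multiple of $\rho$, gives both upper bounds when $N\ge2p$. For smaller $N$ the zero estimator suffices.

For the lower bounds, take $\tau=\rho/2$, so that $\mathcal D(\tau)>N\tau$. Let $\mathbf j$ range over the nondecreasing elements of $J(\tau)$, and let
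$$|\vartheta_{\mathbf j}|\le\delta_{\mathbf j},\qquad\delta_{\mathbf j}^2=c_1\tau\nu_{\mathbf j}/\mathcal D(\tau).$$
Since $\mathbb E\,\mathrm{He}_{\mathbf j}(y+\xi)=y_{\mathbf j}$, the coefficient sequence $u$ of $f_\vartheta$ satisfies $Uu=\sum\vartheta_{\mathbf j}\mu_{\mathbf j}^{-1/2}b_{\mathbf j}$. Hence $\|Uu\|_w^2\le\sum\delta_{\mathbf j}^2/\tau\le c_1$. For small $c_1$, Lemma 2 gives $\|u\|_w\le1$, so all these models lie in $\mathcal G$.

Give the $\vartheta_{\mathbf j}$ independent priors of the above form. Let $\hat\vartheta_{\mathbf j}$ be the Hermite coefficients of an estimator $\hat f$ with finite risk. Bessel's inequality gives $\mathcal R(\hat f)\ge\sum(\hat\vartheta_{\mathbf j}-\vartheta_{\mathbf j})^2$. Apply the van Trees inequality to each coordinate, conditionally on the others. By Lemma 5 and $N/\nu_{\mathbf j}\le c_1/\delta_{\mathbf j}^2$,
$$\mathfrak M(\mathcal P)\ge\mathfrak M(\mathcal G)\ge\sum_{\mathbf j}\Big(\frac{CN}{\nu_{\mathbf j}}+\frac{\pi^2}{\delta_{\mathbf j}^2}\Big)^{-1}\ge c\sum_{\mathbf j}\delta_{\mathbf j}^2\ge\frac{cc_1\tau}{p!}.\qquad∎$$

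**Remark 1.** The number of points may vary between subjects, as it does in the data of [9]. Suppose that the $m_i$ are i.i.d. with a known law, independent of everything else, and not below the threshold. Then Theorem 1 holds with $\nu_{\mathbf j}$ replaced by $\bar\nu_{\mathbf j}=1/\mathbb E\,\nu_{\mathbf j}(m_1)^{-1}$ for the class $\mathcal P$. Indeed, multiplying $G_{\mathbf j}$ by $\bar\nu_{\mathbf j}/\nu_{\mathbf j}(m_i)$ gives (7) with $\bar\nu_{\mathbf j}$, and the bound of Lemma 5 averages to $C/\bar\nu_{\mathbf j}$.

### 4.2. The threshold

The restrictions on $m$ in Theorem 1 cannot be relaxed.

**Theorem 2.** Suppose that $\inf_j j^{\beta}\mu_j>0$ for some $\beta$. There are $L_1=L_1(p,\mu)$ and $c_2=c_2(p,\mu,w)>0$ such that, for $L\ge L_1$ and every $N$,
$$\mathfrak M(\mathcal P)\ge c_2\quad\text{if }m<2p,\qquad\qquad\mathfrak M(\mathcal G)\ge c_2\quad\text{if }m<\max\{2,p\}.$$
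This remains true without measurement errors.

*Proof.* Choose nonzero $\psi_1,\dots,\psi_d\in C_c^\infty(0,1)$ with disjoint supports. Their cosine coefficients decay faster than any power, so they lie in $H$. Choose finite cosine sums $g_k$ with $\langle g_k,\psi_l\rangle=\delta_{kl}$. Let $(h_n)$ be an orthonormal basis of the subspace of $H$ annihilated by all $g_k$, and define $X$ by (3).

Then $z_k=\langle X,g_k\rangle$. Any polynomial in $z$ of degree at most $p$, multiplied by a small $\delta>0$, is therefore an allowed regression function $f$. Also, $m$ points meet at most $m$ of the supports. Two such models consequently give the same law of the data whenever
$$\text{the law of }\big(f,(z_k)_{k\in S}\big)\text{ is the same in both models for all }|S|\le m. \tag{10}$$

*General designs.* We start from the parity distributions, which are standard in the study of bounded indistinguishability [2]. Let $\pi^\pm$ be uniform on the vectors in $\{-1,1\}^{2p}$ whose entries have product $\pm(-1)^p$. These two laws have the same marginals on any $2p-1$ coordinates. Define
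$$Q(y_0,y_1,\dots,y_{2p})=y_0+\prod_{i=1}^p\frac{y_{2i-1}-y_{2i}}2 .$$
The product vanishes on the support of $\pi^-$. On the support of $\pi^+$ it takes the values $1$ and $-1$, say at $\sigma_+$ and $\sigma_-$. Put $a_0=(1,\sigma_-)$, $a_1=(0,\sigma_+)$ and
$$\pi_k^\pm=\tfrac12\delta_{a_k}+\tfrac12\,\delta_k\otimes\pi^\pm,\qquad k=0,1,$$
where $\delta_a$ is the point mass at $a$. These laws have three properties:

- $Q=k$ almost surely under $\pi_k^-$;
- $\pi_k^+$ and $\pi_k^-$ have the same marginals on any $2p-1$ coordinates;
- $\pi_k^-$ charges $a_k$, and $\pi_k^+$ charges $a_{1-k}$.

Take $d=4p+2$ and write $z=(z',z'')$. Let $\pi^*$ be the law under which all coordinates except $z'_0$ are independent standard normal, and $z_0'$ is determined by $Q(z')=Q(z'')$. Consider the models
$$z\sim\tfrac13\big(\pi_0^-\otimes\pi_0^++\pi_1^-\otimes\pi_1^++\pi^*\big),\qquad f=\delta Q(z'),$$
$$z\sim\tfrac13\big(\pi_0^+\otimes\pi_0^-+\pi_1^+\otimes\pi_1^-+\pi^*\big),\qquad f=\delta Q(z'').$$
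For $m<2p$, condition (10) holds for each of the three mixture components. Both laws charge the point $(a_0,a_1)$, where the regression functions equal $0$ and $\delta$. Given $z=(a_0,a_1)$, the curve has the same law in both models. So the two risks of any estimator add up to at least $\delta^2/2$ times the smaller mass of this point.

It remains to check the hypothesis of Lemma 1. A polynomial that vanishes $\pi^*$-almost surely is divisible by $Q(z')-Q(z'')$, because the latter is monic and linear in $z_0'$. If its degree is at most $p$, it is a constant multiple of $Q(z')-Q(z'')$. If it also vanishes at $(a_0,a_1)$, it is zero.

*Gaussian designs.* If $m<p$, take $z$ standard normal in $\mathbb R^p$ and $f=\pm\delta z_1\cdots z_p$. Changing the sign of a coordinate outside $S$ proves (10).

If $m=p=1$, take $(z_1,z_2)$ centred normal with unit variances and correlation $\pm1/2$, and $f=\delta(2z_1\mp z_2)$. In both models $f$ has variance $3\delta^2$, and its covariances with $z_1,z_2$ are $3\delta/2$ and $0$. So (10) holds.

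In each case the two laws of $X$ are equivalent and the regression functions differ almost surely. The sum of the two risks is again bounded away from zero. ∎

### 4.3. Sobolev coefficients

Now let
$$\mu_j=j^{-\alpha},\qquad w_{\mathbf j}=(\max_ij_i)^{2r},\qquad\alpha>1,\ r>0. \tag{11}$$
The $u_l$ then lie in isotropic Sobolev balls of order $r$. Whenever (11) is in force, constants may also depend on $\alpha$ and $r$.

**Corollary 1.** Assume (11) and the conditions of Theorem 1. If $2r/\alpha^2\notin\{1,\dots,p-1\}$, the minimax risk is of the order (1). In the excluded cases, (1) is a lower bound, and an upper bound up to a factor $(1+\log N)^{p-1}$.

*Proof.* For $\tau<1$ put $K_q=\tau^{-1/(2r+q\alpha)}$. We claim that
$$\mathcal D(\tau)\asymp K_p^p+\sum_{q=1}^pm^{-q}K_q^{q(\alpha+1)} . \tag{12}$$
Equating each term with $N\tau$ then gives (1). The lower estimate in (12) holds because $J(\tau)$ contains every $\mathbf j\in\mathbb N^q$ with entries below $K_q$.

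For the upper estimate we may append entries equal to one and reorder, so it suffices to consider $j_1\ge\dots\ge j_p$. Then
$$\nu_{\mathbf j}\le C\sum_{q=0}^pm^{-q}(j_1\cdots j_q)^\alpha .$$
Put $n_k=\lfloor\log_2j_k\rfloor$, $n_{p+1}=0$ and $s_k=(2r+k\alpha)(n_k-n_{k+1})\ge0$. Membership in $J(\tau)$ implies $\sum_ks_k\le\log_2(1/\tau)$. The contribution of a given $q$ is at most
$$Cm^{-q}\sum_{s}2^{\sum_k\beta_ks_k},\qquad\beta_k=\frac{k+\alpha\min\{k,q\}}{2r+k\alpha}.$$

The sequence $\beta_1,\dots,\beta_p$ is strictly increasing for $k\le q$. For $k\ge q$ it is strictly monotone unless $2r=q\alpha^2$. Outside the excluded cases it therefore has a unique maximizer $k^*\in\{q,p\}$. Sum over $s_{k^*}$ first. The remaining series are geometric and convergent, so the contribution is at most $Cm^{-q}\tau^{-\beta_{k^*}}$.

For $k^*=q$ this is a term of (12). For $k^*=p$ it is
$$CK_p^p(K_p^\alpha/m)^q\le CK_p^p+Cm^{-p}K_p^{p(\alpha+1)} .$$
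In the excluded cases, each of the $p-1$ remaining series is at most $C(1+\log(1/\tau))$, and $\rho\ge1/N$. ∎

**Remark 2.** Suppose that the total number $n=Nm$ of measurements is fixed. For $p=1$, a bounded $m$ is rate optimal. For $p\ge2$ it never is. With bounded $m$, the term $q=p$ in (1) exceeds all others by a power of $n$. This term depends on $Nm^p=nm^{p-1}$, so taking $m$ to be a small power of $n$ improves the risk by a power of $n$.

## 5. Aggregation of models from point values

The estimator (8) depends on $\mu$, $w$ and $\tau$. Following the idea of [9], we compute it on a grid and let the data decide. We use aggregation by penalized selection. The penalty is needed because rough models are harder to evaluate from point values.

Let $m\ge2p$. Suppose that models $u_k\in V_{J_k}$, $k\le R$, are given independently of the sample. Assume that the $J_k$ are nonempty and admissible, and that $\|u_k\|\le C_R$ with $C_R\ge1$. Put $\nu(J)=\max_{\mathbf j\in J}\nu_{\mathbf j}$. Let $\tilde u$ be a model minimizing $\hat{\mathcal E}(u_k)+\mathrm{pen}_k$, where
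$$\hat{\mathcal E}(u)=\frac1N\sum_{i=1}^N(\hat{\mathbb A}_iu-Y_i)(\hat{\mathbb A}_i'u-Y_i).$$

**Theorem 3.** There is $C_1$ with the following property. If the penalties are independent of the sample and $\mathrm{pen}_k\ge C_1RC_R^2\,\nu(J_k)/(N\delta)$ for all $k$, then with probability at least $1-\delta$,
$$\mathcal R(\tilde u)\le\min_k\{2\mathcal R(u_k)+3\,\mathrm{pen}_k\}.$$

*Proof.* Let $o$ attain the minimum. Put $h=u_k-u_o$ and $s_k=\mathcal R(u_k)+\mathcal R(u_o)$. A summand of $\hat{\mathcal E}(u_k)-\hat{\mathcal E}(u_o)$ equals
$$(\hat{\mathbb A}h)(\hat{\mathbb A}'u_k-Y)+(\hat{\mathbb A}'h)(\hat{\mathbb A}u_o-Y),$$
and its mean is $\mathcal R(u_k)-\mathcal R(u_o)$. By Lemma 2, $Uh$ is supported on $J_k\cup J_o$. By (6), Lemma 3 and Assumption 1, the second moment of the summand is at most
$$CC_R^2\|Uh\|_{\mu\nu}^2\le CC_R^2\big(\nu(J_k)+\nu(J_o)\big)s_k .$$
For large $C_1$, the variance of the average is thus at most $(\delta/R)(\mathrm{pen}_k+\mathrm{pen}_o)s_k$.

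By Chebyshev's inequality and a union bound, with probability at least $1-\delta$ each average is within $s_k/3+\mathrm{pen}_k+\mathrm{pen}_o$ of its mean. For the selected $k$ we obtain $\mathcal R(u_k)-\mathcal R(u_o)\le s_k/3+2\,\mathrm{pen}_o$, which is the claim. ∎

**Corollary 2.** There is an estimator $\tilde u$, not depending on $\alpha$, $r$ or $L$, such that under (11) we have $\mathcal R(\tilde u)=O_{\mathbb P}(\rho)$ as $N\to\infty$, uniformly over $\mathcal P$ and $m\ge2p$.

*Proof.* On the first half of the sample, compute (8) for all $\alpha'\in(1,\log N]$ and $r'\in[0,\log N]$ that are multiples of $1/\log N$, and all $\tau=2^{-k}\in[1/N,1/2]$. This gives $R=O(\log^5N)$ models, and they involve only frequencies $j<N$. Replace every model of norm above $C_R=\log N$ by zero.

*Penalties.* On the same half, let $\hat\mu$ be the average of $\hat x_{j_0}\hat x'_{j_0}$ over the subjects, where $j_0=\lceil N^{1/\log\log N}\rceil$. Its mean is $\mathbb EX_{j_0}^2\asymp j_0^{-\alpha}$, and its variance is at most $C/N$. With probability tending to one, $\hat\alpha=-\log\hat\mu/\log j_0$ is therefore defined and within $C\log\log N/\log N$ of $\alpha$. If $\hat\mu\le0$, set $\hat\alpha=2$.

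Let $\hat\nu$ be $\nu$ computed with $\hat\alpha$. On the above event and for frequencies below $N$, the two differ by a factor of at most $(\log N)^C$. So for large $N$ the penalties
$$\mathrm{pen}_k=e^{\sqrt{\log N}}\,\hat\nu(J_k)/N$$
satisfy the hypothesis of Theorem 3 on the second half of the sample, with $\delta=1/\log N$.

*A good model.* Choose grid points $\alpha'\ge\alpha$ and $r'\le r$ within $1/\log N$ of the true values. Continue the corresponding weights beyond frequency $N$ with the true exponents. This does not change the estimator. The resulting weights are equivalent to $\mu$ and $w$, and Assumptions 1 and 2 hold for them with a larger $L$.

Take a grid value $\tau$ that is a sufficiently large multiple of $\rho$. By Proposition 1, the model has expected risk at most $C\rho$, and it is retained with probability tending to one. Its index set $J$ satisfies $\sum_J\nu_{\mathbf j}\le CN\rho$.

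Let $\mathbf j\in J$ have largest entry $j$. Replacing that entry by any integer in $[j/2,j]$ keeps the index in $J$ and changes $\nu_{\mathbf j}$ by a bounded factor. Hence
$$\nu_{\mathbf j}\le C\min\{N\rho/j,\ j^{p\alpha}\}\le C(N\rho)^{p\alpha/(p\alpha+1)} .$$
By Corollary 1, $N\rho$ grows at least like a positive power of $N$. The penalty of this model is therefore $o(\rho)$. Theorem 3 and Markov's inequality complete the proof. ∎

## 6. A worked example

Take $\alpha=2$ and $r=1$ in (11). This covers stationary Ornstein–Uhlenbeck curves and coefficient functions with square integrable first derivatives. For $m=N^z$, the $q$th term of the sum in (1) is $N^{-(1+qz)(2q+2)/(5q+2)}$. The terms $q$ and $q+1$ cross at
$$z_q=\frac3{(q+1)(5q+4)} .$$
These values decrease strictly in $q$. The term $q=1$ meets the dense rate at $z_0=(p+3)/(6p+4)$, which exceeds $z_1=1/6$.

For every degree $p$ there are thus exactly $p$ phase transitions. As the sampling becomes denser, the interaction order that limits the accuracy descends from $p$ to $1$. After that, further points no longer improve the rate.

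For the quadratic model, Theorem 2 and Corollary 1 give the following.

| Points per curve | Minimax risk over $\mathcal P$ |
|---|---|
| $m\le3$ | bounded away from zero |
| $4\le m\le N^{1/6}$ | $(Nm^2)^{-1/2}$ |
| $N^{1/6}\le m\le N^{5/16}$ | $(Nm)^{-4/7}$ |
| $m\ge N^{5/16}$ | $N^{-3/4}$ |

For Gaussian curves the second line starts at $m=2$. With a budget of $n$ measurements, a bounded number of points per curve gives risk of order at best $n^{-1/2}$. Taking $m\asymp n^{1/7}$ gives $n^{-4/7}$, which is also the best rate for the linear model with that budget.
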